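# On the Data Movement Complexity of Variable-Coefficient Stencils over Semirings and over Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory and network bandwidth limit the speed of many grid computations, and I/O lower bounds are used to decide whether more bandwidth is the only remedy. Such a bound is normally proved for one computational directed acyclic graph (CDAG). It leaves open whether a different algorithm can produce the same result with less data movement.

In this paper, we study this question for $T$ steps of a linear stencil on $N=n^d$ points, $d\ge2$, whose coefficients vary in space but not in time. We first show that the classical bound holds for *every* program over the nonnegative semiring. For stencils containing the nearest neighbors, and $T\le n/4$ divisible by 4, such a program moves $\Omega(NT/M^{1/d})-PM$ words on $P$ memories of size $M$, even with recomputation. We then show that the bound fails over fields, in every dimension. If the coefficient of one extreme neighbor vanishes only $O(1)$ times per grid line, then $T\le n$ steps take $O(NT^{1-c})$ operations and I/Os, where $c=c(d)>0$. Under this condition, $n$ steps on an $n\times n\times n$ grid cost $O(n^{3.94})$ in characteristic zero. The algorithm uses exact arithmetic and fast matrix multiplication.

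## 1 Introduction

Processors can consume data much faster than memories and networks can deliver it. The least data movement that a computation needs therefore determines the machine balance required to run it efficiently. Hong and Kung [13] introduced the red-blue pebble game to bound this quantity. Elango et al. [10] extended the game to parallel machines, separating *vertical* movement through the caches of a node from *horizontal* movement between nodes. For $T$ iterations on $N$ grid points and a fast memory of size $S$, they obtain vertical bounds of order $NT/S^{1/d}$ for Jacobi's method and $NT$ for Conjugate Gradient (CG).

These bounds cover all schedules of a given CDAG. To draw conclusions about hardware, one would like them to cover all ways of computing the result. For constant coefficients they do not, because the FFT avoids most of the updates [1]. Variable coefficients, which describe heterogeneous media, offer no such spatial symmetry. We show that in this case the answer depends on which arithmetic operations are available.

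The contributions of the paper are as follows.

- It proves the Jacobi lower bound for all semiring programs, for stencils containing the nearest neighbors and $T\le n/4$ divisible by 4 (Theorem 1). A program may reassociate, precompute powers of the matrix, recompute values and read coefficients for free. The bound applies both vertically and horizontally.
- It gives an exact algorithm over any field that applies a polynomial of degree $T\le n$ in a stencil matrix using $O(NT^{1-c})$ operations, in every fixed dimension (Theorem 2). The coefficients are arbitrary apart from a nonvanishing condition on one neighbor. To our knowledge, no $o(NT)$ bound was known in three or more dimensions for such matrices and $T\le n$.
- It applies the algorithm to Jacobi's method and CG. For coefficients from a fixed finite set, it also shows a saving in bit operations at high precision.

The second result is asymptotic. We do not claim that it is practical, or that it is stable in floating-point arithmetic.

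## 2 Background

### 2.1 Computational Model

Fix $d\ge2$ and a finite *stencil* $\Delta\subset\mathbb Z^d$. Let $V=\{1,\dots,n\}^d$ and $N=n^d$. A *stencil matrix* $A$ is indexed by $V$ and has $A_{p,q}=0$ unless $q-p\in\Delta$. Throughout, $A^T$ denotes a power, and a prime on a vector denotes transposition. The unit vectors are $e_1,\dots,e_d$. Implied constants may depend on $d$ and $\Delta$, and $\tilde O$ hides powers of $\log T$.

**Definition 1 (Programs).** A *semiring program* is a CDAG whose sources are variables and nonnegative constants, and whose other vertices each add or multiply two values. A *field program* may also subtract, divide and use constants of the field.

The entries of $x$ and the permitted entries of $A$ are independent variables. A semiring program that returns $A^Tx$ on all positive inputs computes it as a vector of formal polynomials.

### 2.2 Executions and Their Cost

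We use a machine with $P$ *units*, each holding at most $M$ values, and an unbounded external store. A vertex may be fired, any number of times, in a unit that holds its predecessors. The *traffic* of a unit is the number of values copied into or out of it. The cost $Q$ of an execution is the total traffic of all units. Inputs may start anywhere, and outputs may end anywhere.

For $P=1$ this model contains the red-blue pebble game. If a unit is a cache together with everything below it, $Q$ is the vertical cost of [10]. If a unit is a whole node, $Q$ is the horizontal cost.

For a set $W$ of non-source vertices, $\mathsf{In}(W)$ consists of the vertices outside $W$ with a successor in $W$. The set $\mathsf{Out}(W)$ consists of the vertices of $W$ that are outputs or have a successor outside $W$.

### 2.3 Algebraic Tools

The upper bound uses the following results.

- **Square products.** We write $\omega$ for any exponent such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. One may take $\omega=2.372$ over every field [2], and any $\omega>9/4$ in characteristic zero [20].
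- **Rectangular products.** For every $\psi>1$ there is an integer $\lambda\ge1$ such that a $k\times k$ matrix can be multiplied by a $k\times k^\lambda$ matrix in $O(k^{\lambda+\psi})$ operations [19]. See [22] for explicit rates in characteristic zero.
- **Polynomial products.** Two polynomials of degree $O(\rho)$ with matrix coefficients can be multiplied using $\rho\,(\log\rho)^{O(1)}$ matrix products and linear operations [6].
- **Derivatives.** All partial derivatives of a function computed by a field program can be computed at a constant multiple of its cost [4].

## 3 I/O Lower Bound for Semiring Programs

**Theorem 1 (Vertical and Horizontal I/O Cost).** *Let $d\ge2$, let $\Delta$ contain $\pm e_1,\dots,\pm e_d$, and let $T\le n/4$ be a positive multiple of 4. Every execution of every semiring program for $A^Tx$ satisfies*
$$Q\ \ge\ \gamma_d\,\frac{NT}{M^{1/d}}-PM,$$
*where $\gamma_d>0$ depends only on $d$. This holds even if values that do not depend on $x$ are stored and moved for free.*

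The vertices of an arbitrary program need not correspond to points of space-time. In particular, the coefficients along a walk can be multiplied in any order. We show that each useful vertex nevertheless carries a fixed signature, which limits how many walks can share it.

### 3.1 Walk Programs and Signatures

Let $s_0,\dots,s_d\in\mathbb Z^d$ be affinely independent, and suppose that some linear functional, called *height*, is positive on all of them. Each edge $p\to p+s_i$ has its own variable. The monomial of a walk starting at $u$ is $x_u$ times the product of its edge variables. A walk never revisits a point, since height increases along it.

**Definition 2 (Walk program).** Let $U\subset\mathbb Z^d$ be finite. A semiring program with outputs $y_v$ is a *$(U,L)$-walk program* if:

1. every monomial of $y_v$ is the monomial of a walk of $L$ edges ending at $v$;
2. the monomial of every walk of $L$ edges starting in $U$ occurs in the output at its endpoint.

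A *derivation* of a vertex is a tree obtained by recursively choosing one predecessor of each sum and both predecessors of each product, ending at variables and positive constants. Nothing cancels, so the monomials of a vertex are exactly those of its derivations.

For each walk $\pi$ of $L$ edges starting at a point $u\in U$, fix one derivation of its monomial at the appropriate output. This derivation has exactly one leaf $x_u$. The path from that leaf to the output is the *spine* of $\pi$. For a vertex $g$ on the spine, let $m_\pi(g)$ be the set of edges whose variables occur in the subderivation at $g$.

Write $\delta_p$ for the indicator function of $p$. Put $\partial(p\to q)=\delta_q-\delta_p$, and extend $\partial$ additively to sets of edges.

**Lemma 1 (Signature).** *The quantities*
$$j(g)=|m_\pi(g)|,\qquad \beta_g=\delta_u+\partial m_\pi(g)$$
*are the same for all walks whose spines contain $g$. If $X_0,\dots,X_L$ are the points of such a walk, then $\beta_g$ is supported on these points, and for $0\le t\le L$,*
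$$\sum_{i\le t}\beta_g(X_i)=\begin{cases}0&\text{if }t<L\text{ and }(X_t\to X_{t+1})\in m_\pi(g),\\1&\text{otherwise.}\end{cases}\tag{1}$$

*Proof.* Let $g$ lie on the spines of $\pi$, from $u$ to $v$, and of $\hat\pi$, from $\hat u$. In the derivation of $\pi$, replace the subderivation at $g$ by that of $\hat\pi$. The result is a derivation of $y_v$. Hence $m_{\hat\pi}(g)$ and $\pi\setminus m_\pi(g)$ together form a walk of $L$ edges from $\hat u$ to $v$. Comparing lengths gives $|m_{\hat\pi}(g)|=|m_\pi(g)|$. Comparing boundaries gives
$$\delta_{\hat u}+\partial m_{\hat\pi}(g)=\delta_v-\partial(\pi\setminus m_\pi(g))=\delta_u+\partial m_\pi(g).$$
The sum in (1) telescopes. $\square$

### 3.2 Sharing of Vertices

Choose $\theta$ uniformly from the simplex of probability vectors on $\{0,\dots,d\}$. Given $\theta$, draw independent steps $\xi_0,\xi_1,\dots$, each equal to $s_i$ with probability $\theta_i$. The sequence $\xi$ has the same law as each of its shifts. For a set $E$ of walks, define
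$$\mu(E)=\sum_{u\in U}\Pr[\text{the walk from }u\text{ with steps }\xi_0,\dots,\xi_{L-1}\text{ lies in }E].$$
The total mass is $|U|$.

**Lemma 2 (Sharing).**

*(a) The walks whose spines contain a given vertex $g$ have mass at most 1.*

*(b) Suppose $j(\hat g)-j(g)=j\ge1$. The walks whose spines contain $g$ and later $\hat g$ have mass at most $\binom{j+d}{d}^{-1}$.*

*Proof.* We may assume that the walks in question exist. Let $p_0$ be the point of least height in the support of $\beta_g$. By (1), each of these walks has $X_t=p_0$ for a unique $t$, and its first $t$ edges belong to $m_\pi(g)$.

For an infinite step sequence $\zeta$, let $Y_0=p_0,Y_1,\dots$ be the walk it defines. Put $B_g(i)=\sum_{l\le i}\beta_g(Y_l)$, and let $\varphi(\zeta)$ be the number of indices $i\ge0$ with $B_g(i)=0$.

Suppose that the spine of $\pi$ contains $g$ and $X_t=p_0$. Take $\zeta=(\xi_t,\xi_{t+1},\dots)$. Beyond the end of $\pi$, the walk $Y$ is higher than the support of $\beta_g$, so $B_g$ stays equal to 1. Thus (1) gives
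$$\varphi(\zeta)=j(g)-t.$$
For fixed $t$ and $\xi$, at most one starting point $u$ gives $X_t=p_0$. By shift invariance, the mass in (a) is therefore at most $\sum_t\Pr[\varphi(\xi)=j(g)-t]\le1$.

For (b), we have $m_\pi(g)\subset m_\pi(\hat g)$, so $\beta_{\hat g}$ also vanishes on $X_0,\dots,X_{t-1}$. Call step $i$ of $\zeta$ *selected* if $B_g(i)=1$ and $B_{\hat g}(i)=0$. By (1), the selected steps are exactly the edges of $m_\pi(\hat g)\setminus m_\pi(g)$. There are $j$ of them, and their sum is the fixed vector
$$\sum_p\big(\beta_{\hat g}(p)-\beta_g(p)\big)\,p .$$
By affine independence, this vector and $j$ determine the number $k_i$ of selected steps equal to $s_i$.

Let $F$ be the event that at least $j$ steps are selected and the first $j$ have these counts. The argument for (a) now bounds the mass by
$$\sum_t\Pr[\varphi(\xi)=j(g)-t\text{ and }F]\le\Pr[F].$$

Whether a step is selected depends only on earlier steps. Hence, given $\theta$, any prescribed list of the first $j$ selected steps has probability at most the product of the corresponding $\theta_i$. Summing over lists and using the Dirichlet integral,
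$$\Pr[F]\le\frac{j!}{\prod_i k_i!}\,\mathbb E\prod_i\theta_i^{k_i}=\frac{j!}{\prod_i k_i!}\cdot\frac{d!\prod_i k_i!}{(j+d)!}=\binom{j+d}{d}^{-1}.\qquad\square$$

### 3.3 Partitioning

**Lemma 3 (Partition Bound).** *Partition the non-source vertices of a $(U,L)$-walk program into $k$ sets $W$. Suppose that $\mathsf{In}(W)$ and $\mathsf{Out}(W)$ each contain at most $K$ vertices lying on spines. Then*
$$k\ \ge\ \frac{|U|\,L}{2K\,(d!\,K)^{1/d}}.$$

*Proof.* Remove the first vertex of each spine, and cut the rest into maximal pieces that lie in one set $W$. A piece is preceded by some $g\in\mathsf{In}(W)$ and ends at some $\hat g\in\mathsf{Out}(W)$. Define its *progress* as $j(\hat g)-j(g)$. The progress along each spine adds up to $L$, so the total progress, weighted by $\mu$, is $|U|L$.

Fix $W$ and put $J=(d!K)^{1/d}$. A given $g$ precedes at most one piece of each spine. By Lemma 2(a), the pieces in $W$ with progress at most $J$ contribute at most $KJ$.

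By Lemma 2(b), each pair $(g,\hat g)$ with progress $j>J$ contributes at most
$$j\binom{j+d}{d}^{-1}\le d!\,J^{1-d}.$$
These pairs together contribute at most $K^2d!\,J^{1-d}=KJ$. Hence $|U|L\le2kKJ$. $\square$

**Lemma 4 (I/O Cost of Walk Programs).** *Every execution of a $(U,L)$-walk program satisfies*
$$Q\ \ge\ \frac{|U|\,L}{4\,(2\,d!\,M)^{1/d}}-PM,\tag{2}$$
*even if only values depending on $x$ are counted in $Q$ and $M$.*

*Proof.* Replace each recomputed vertex by one copy per firing, and connect each copy to the copies it actually reads. This gives a walk program and an execution of the same cost in which every vertex is fired once.

Cut the history of each unit into segments with $M$ counted transfers each, except possibly the last. There are at most $Q/M+P$ segments. Let $W$ be the set of vertices fired in one segment.

A vertex of $\mathsf{In}(W)$ is in the unit at the start of the segment or is copied in during it. A vertex of $\mathsf{Out}(W)$ is in the unit at the end or is copied out during the segment. Spine vertices depend on $x$, so Lemma 3 applies with $K=2M$. This gives (2). $\square$

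*Proof of Theorem 1.* We turn the program into a walk program by replacing some inputs with 0 or 1. This does not change its execution. Let
$$\Lambda=\{p\in(2\mathbb Z)^d:\ p_1+\dots+p_d\equiv0 \bmod 4\},$$
and take
$$s_0=4e_1,\qquad s_1=2e_1-2e_2,\qquad s_i=2e_1+2e_i\quad(2\le i\le d).$$
These vectors lie in $\Lambda$, are affinely independent, and have positive first coordinate. Represent the edge $p\to p+s_i$, for $p\in\Lambda$, by the path of four unit steps
$$p\ \to\ p+e_1\ \to\ p+s_i/2\ \to\ p+s_i-e_1\ \to\ p+s_i.$$

The sets $\Lambda$, $\Lambda+e_1$, $\Lambda-e_1$ and the set of midpoints $p+s_i/2$ are pairwise disjoint. Different pairs $(p,i)$ have different midpoints. Both facts follow from the parities of the coordinates and from $2e_1,2e_2\notin\Lambda$.

A step from $q$ to $r$ corresponds to the entry $A_{r,q}$. Keep the variable on the second step of each path, and put 1 on the other three steps. Set all remaining entries of $A$ to 0, and set $x_p=0$ for $p\notin\Lambda$. The outputs at points of $\Lambda$ now form a $(U,T/4)$-walk program, where $U=\Lambda\cap\{T+1,\dots,n-T\}^d$. Since $4\le T\le n/4$, we have $|U|=\Omega(N)$. Lemma 4 completes the proof. $\square$

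The theorem also holds for $(\min,+)$ programs that are correct on all real inputs. Such a program has the correct Newton polytope at each output. The substitution above takes a face of that polytope and projects it. The image is the convex hull of the 0/1 exponent vectors of the walks. These vectors are all vertices of the image, and it contains no other lattice point. The conditions of Definition 2 therefore hold, and the rest of the proof is unchanged.

## 4 I/O Upper Bound over Fields

**Definition 3 (Admissible matrix).** Fix a nonzero vertex $\sigma$ of the convex hull of $\Delta\cup\{0\}$, and a constant $\kappa$. The *pivot* at $p$ is $\alpha_p=A_{p,p+\sigma}$. The matrix $A$ is *admissible* if every line $\{p+k\sigma:k\in\mathbb Z\}$ contains at most $\kappa$ points $p$ with $p,p+\sigma\in V$ and $\alpha_p=0$.

For the 5-point and 7-point stencils we may take $\sigma=e_1$. Any matrix whose stencil coefficients are all positive is admissible. Domains whose boundaries cross each line $O(1)$ times are also covered: fill the exterior with decoupled points that have nonzero pivots.

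**Theorem 2 (Arithmetic and I/O Cost).** *Fix a field and $d\ge2$. There is $c>0$ such that the following holds for every fixed $\Delta,\sigma,\kappa$. Given an admissible $A$, a vector $x$ and a polynomial $q$ of degree at most $T\le n$, a field program computes $q(A)x$ in*
$$O(NT^{1-c})$$
*operations, and hence with that many I/Os for any fast memory of size $S\ge3$. The program depends on $A$ only through the positions of its zero pivots. It divides only by nonzero pivots and constants.*

*In characteristic zero, one may take any $c<3/13$ for $d=2$ and any $c<1/16$ for $d=3$. Over every field, one may take $c=0.03$ for $d=3$.*

The same coefficients are used at every time step. Fast matrix multiplication can exploit this only if many time steps of one region are processed together, and the cycles of the stencil prevent that. We remove the cycles by reversing the pivot edges, leaving feedback only at the ends of grid lines.

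First cover $V$ by $O(N/T^d)$ cubes of side $T$. The entries of $q(A)x$ in a cube depend only on the part of $V$ within distance $O(T)$ of it. The corresponding principal submatrix is admissible. It therefore suffices to prove the theorem when $V$ is a box with sides $O(T)$. **Until the end of this section, $V$ is such a box and $N=T^d$.** We put $\alpha_p=0$ when $p+\sigma\notin V$.

### 4.1 Reversing the Pivot Edges

Choose an integer linear functional $h$ with $H:=h(\sigma)>h(s)$ for all $s\in(\Delta\cup\{0\})\setminus\{\sigma\}$. Translate $V$ so that $0\le h(p)=O(T)$ on $V$. Define the power series
$$v_p=z^{h(p)}\sum_{t\ge0}(A^tx)_p\,z^{Ht}.$$
They satisfy
$$\alpha_pv_{p+\sigma}=v_p-z^{h(p)}x_p-\sum_{s\in\Delta\setminus\{\sigma\}}A_{p,p+s}\,z^{H-h(s)}\,v_{p+s}.\tag{3}$$
Modulo $z$, this system is unit triangular when points are ordered by $h$. It therefore has a unique solution in power series.

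A *run* is a maximal sequence $p,p+\sigma,\dots,p+k\sigma$ in $V$ whose pivots are nonzero, except at the last point. Each line contains $O(1)$ runs, so there are $O(T^{d-1})$ in all. We read (3) as a linear network, as follows.

- The value at the first point of a run $R$ is a free input $w_R$.
- If $\alpha_p\ne0$, equation (3) computes $v_{p+\sigma}$.
- If $p$ is the last point of $R$, the right side of (3) is an output $r_R$. We place this vertex at location $p+\sigma$.

The terms $z^{h(p)}x_p$ are called *source terms*. Every edge of the network increases $h$, so the network is acyclic. The weight of an edge is a monomial in $z$ whose degree is at most the increase in $h$. The only edges of degree zero go from $v_p$ to the vertex defined by equation $p$.

By linearity,
$$r=G(z)\,w+r^{0},$$
where $G$ is a square polynomial matrix indexed by runs and $r^0$ is the contribution of the source terms. The network's values solve (3) exactly when $r=0$. Moreover, $G(0)$ is diagonal, and its entry for $R$ is the inverse of the product of the nonzero pivots of $R$. Thus we must solve $Gw=-r^0$, where $G(0)$ is invertible.

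### 4.2 Sweeping the Network

Take linearly independent integer functionals $f_1,\dots,f_d$ that are nonnegative on the displacement of every edge. The choice $f_i(p)=Ch(p)+p_i$ works for a large constant $C$.

For a power of two $\rho\le T$, a *$\rho$-tile* is the set of vertices whose locations have a given value of $(\lfloor f_i/\rho\rfloor)_{i=1}^d$. There are $O(N/\rho^d)$ nonempty tiles. Each has diameter $O(\rho)$. Lexicographic order is a topological order of the tiles.

The *entry ports* of a tile are the inputs $w_R$ in it and the outside vertices with an edge into it. Its *exit ports* are the outputs $r_R$ in it and its vertices with an edge leaving it. A port is either within $O(1)$ of a face of the tile or at an end of a run. Hence a tile has $O(\rho^{d-1})$ ports.

With the source terms set to zero, the exit values are obtained from the entry values by a *transfer matrix*. Its entries have degree $O(\rho)$, since degree is bounded by the increase in $h$.

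**Lemma 5 (Transfer Matrices).** *The transfer matrices of all tiles of sizes $1,2,4,\dots,\rho$ can be computed in $\tilde O(N\rho^{(d-1)(\omega-1)})$ operations.*

*Proof.* A tile of size $2\ell$ is a union of at most $2^d$ tiles of size $\ell$, with acyclic dependences. Its transfer matrix is obtained from theirs by $O(1)$ sums and products of matrices of order $O(\ell^{d-1})$ and degree $O(\ell)$. This costs $\tilde O(\ell^{(d-1)\omega+1})$. Multiply by the $O(N/\ell^d)$ tiles and sum over $\ell$. $\square$

Fix $\psi$ with $1<\psi<d/(d-1)$, and take $\lambda$ as in Section 2.3. Set
$$\eta=d-(d-1)\psi\in(0,1),\qquad \tau=\rho^{\,1+\lambda(d-1)}.$$
We will choose $\rho$ so that $\tau\le T$.

**Lemma 6 (Sweep).** *Suppose that the transfer matrices of the $\rho$-tiles are known, and let $\tau\le L=O(T)$. Given $w$, and with zero source terms, all port values can be computed modulo $z^L$ in $\tilde O(NL\rho^{-\eta})$ operations. Including the source terms costs another $O(N\rho)$.*

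*Proof.* Process the tiles in order, and put $b=\rho^{d-1}$. At each tile, cut the entry series into consecutive chunks of $\rho$ coefficients. Arrange $b^\lambda=\tau/\rho$ chunks as the columns of a polynomial matrix of degree less than $\rho$. Multiplying it by the transfer matrix costs $\tilde O(\rho\,b^{\lambda+\psi})$.

We need $O(L/\tau)$ such products, whose shifted columns are then added. The cost per tile is $\tilde O(Lb^\psi)$. The total is $\tilde O(NL\rho^{(d-1)\psi-d})$, as claimed.

The source terms of one tile have exponents in an interval of length $O(\rho)$. After a common power of $z$ is removed, their contribution to every vertex of the tile has degree $O(\rho)$. Direct evaluation costs $O(\rho^{d+1})$ per tile. $\square$

### 4.3 Closing the Feedback

Sweeps are efficient only for long series. For short series we use an explicit truncation of $G$. It is sparse because a degree-zero edge never leaves its line.

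**Lemma 7 (Low-Order Part).** *The matrix $G\bmod z^\tau$ has $O(\tau^{d-1})$ nonzero entries per row. It can be computed in $\tilde O(N\tau^{(d-1)(\omega-1)})$ operations.*

*Proof.* Choose an integer linear map $\Pi:\mathbb Z^d\to\mathbb Z^{d-1}$ whose real kernel is spanned by $\sigma$. It is constant on each run, and each value is taken by $O(1)$ runs.

A path from $w_{\hat R}$ to $r_R$ that contributes modulo $z^\tau$ has fewer than $\tau$ edges of positive degree. All its other edges have displacement $\sigma$. Hence $\|\Pi(R)-\Pi(\hat R)\|_\infty\le C\tau$ for an integer constant $C$. This proves the first claim.

Color each run by the residue of $\Pi(R)$ modulo $2C\tau+1$, together with its rank among the runs having the same $\Pi(R)$. There are $O(\tau^{d-1})$ colors. Each row of $G\bmod z^\tau$ has at most one nonzero entry of each color, in a known position. It is therefore enough to multiply $G$ by the indicator vectors of all colors.

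Send these vectors together through the $\tau$-tiles, working modulo $z^\tau$. Each tile needs one product of matrices of order $O(\tau^{d-1})$ and degree $O(\tau)$. The cost, including the transfer matrices, is that of Lemma 5 with tile size $\tau$. $\square$

*Proof of Theorem 2.* Let $D=O(T)$ be a power of two exceeding $HT+\max_Vh$. Compute the transfer matrices and $G\bmod z^\tau$. Then compute $r^0\bmod z^D$ by one sweep with $w=0$.

*Solving for the inputs.* For a power of two $L$, we solve $Gw=f\pmod{z^L}$ recursively. If $L=1$, use the diagonal matrix $G(0)^{-1}$. Otherwise:

1. Solve $Gw^{(0)}=f\pmod{z^{L/2}}$, with $\deg w^{(0)}<L/2$.
2. Compute $\hat f=(f-Gw^{(0)})/z^{L/2}\bmod z^{L/2}$.
3. Solve $Gw^{(1)}=\hat f\pmod{z^{L/2}}$, and return $w^{(0)}+z^{L/2}w^{(1)}$.

Start with $L=D$ and $f=-r^0$. There are $D/L$ calls of length $L$. If $L\le\tau$, step 2 uses the explicit matrix of Lemma 7 and costs $\tilde O(T^{d-1}\tau^{d-1}L)$. If $L>\tau$, it uses Lemma 6. Summing over the $O(\log T)$ lengths gives
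$$\tilde O\big(N\tau^{d-1}+NT\rho^{-\eta}\big).$$
One more sweep, with this $w$ and the source terms, gives the solution of (3) modulo $z^D$ at all ports of the $\rho$-tiles.

*Reading the result.* Write $q(y)=\sum_tq_ty^t$ and $\tilde q=\sum_tq_tz^{H(T-t)}$. Then $(q(A)x)_p$ is the coefficient of $z^{h(p)+HT}$ in $\tilde q\,v_p$. The series $\tilde q\,v_p$ obey the same network equations, with the source terms multiplied by $\tilde q$.

Multiply all $O(N/\rho)$ port series by $\tilde q$, at cost $\tilde O(NT/\rho)$. Within one tile, $h$ varies by $O(\rho)$ and every path has degree $O(\rho)$. The required coefficients in the tile therefore depend only on one window of $O(\rho)$ consecutive coefficients of its entry ports and source terms. The windows of the source terms are read directly from $\tilde q$ and multiplied by $x_p$. Evaluating the tile on this window costs $O(\rho^{d+1})$, or $O(N\rho)$ over all tiles.

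*Total cost.* Put $\nu=(1+\lambda(d-1))(d-1)(\omega-1)$. The steps above cost
$$\tilde O\big(N\rho^{\nu}+NT\rho^{-\eta}\big).$$
Let $\rho$ be the largest power of two not exceeding $T^{1/(\nu+\eta)}$. Then $\tau\le\rho^\nu\le T$, and the theorem holds for every
$$c<\frac{\eta}{\nu+\eta}.$$

For $d=2,3$ we may take $\lambda=1$ and $\psi=\omega-1$. The ratio is then $(3-\omega)/(\omega+1)$ for $d=2$, and $(5-2\omega)/(4\omega-1)$ for $d=3$. The values of $\omega$ in Section 2.3 give the stated constants. Finally, each operation needs at most two loads and one store. $\square$

## 5 Evaluation

We return to $N=n^d$. Below, $c$ is the constant of Theorem 2.

### 5.1 Jacobi Method

After $T$ steps of $x\leftarrow Ax+b$, the iterate is $A^Tx+\sum_{t<T}A^tb$. Theorem 1 applies on setting $b=0$. For admissible $A$, Theorem 2 applies to each of the two terms.

#### 5.1.1 Vertical data movement cost

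Time tiling uses $O(NT/S^{1/d})$ I/Os when $T\ge S^{1/d}$. In the range of Theorem 1, it is therefore optimal among all semiring programs once $T$ exceeds a constant multiple of $S^{1/d}$.

For the $3^d$-point stencil, we can apply Lemma 4 directly with the steps $e_1,\dots,e_d,e_1+e_2$. For $T<n$ this gives
$$Q\ge\frac{(n-T)^d\,T}{4\,(2\,d!\,S)^{1/d}}-S.$$
For the 9-point stencil and $\sqrt S\ll T\ll n$, this is asymptotically within a factor $\sqrt2$ of the bound that [10] gives for the standard CDAG.

#### 5.1.2 Horizontal data movement cost

Suppose each node holds a block of side $B$ and has memory $M=O(B^d)$. Exchanging ghost cells costs $O(B^{d-1}T)$ words per node. In the range of Theorem 1, no semiring program does asymptotically better once $T$ exceeds a sufficiently large constant multiple of $B$.

When $T\le B$, the algorithm of Theorem 2 needs only one exchange, of $O(B^{d-1}T)$ values and coefficients per node. Given $O(T^{d+1})$ words of workspace, each node then works alone, with vertical cost $O(B^dT^{1-c})$.

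#### 5.1.3 Analysis

Both theorems apply to nearest-neighbor stencils with positive coefficients. In their common range, allowing field operations lowers the vertical cost by a factor $\Omega(T^c/S^{1/d})$, which is unbounded for every fixed cache size. The Jacobi bound is thus a property of the problem over the semiring, but not over a field. The crossover occurs only for very large $T$, and the saving comes from performing fewer operations.

### 5.2 Conjugate Gradient (CG)

**Corollary 1 (Cost of a CG iterate).** *Let $A$ be real, symmetric, positive definite and admissible, and let $T\le n/2$. If exact CG for $Ax=b$, started at zero, has not terminated earlier, then its $T$-th iterate can be computed in $O(NT^{1-c})$ operations and I/Os.*

*Proof.* Apply Theorem 2 with degree $2T$ to compute $b'q(A)b$. Its partial derivatives with respect to the coefficients of $q$ are the moments $b'A^tb$, $t\le2T$. By [4], they cost $O(NT^{1-c})$ in all.

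Every vector in the first $T$ iterations of CG has the form $f(A)b$. Run CG on the coefficient vectors of these polynomials $f$. An inner product requires one polynomial multiplication and a dot product with the moments. The total cost is $\tilde O(T^2)=\tilde O(N)$. The result is the polynomial defining the iterate, which we apply to $b$ by Theorem 2. $\square$

Under these assumptions, the $\Omega(NT)$ vertical cost of the standard CG CDAG [10] can be avoided even with a fast memory of constant size.

### 5.3 Finite Precision

The sweeps may amplify rounding errors exponentially. They can instead be performed modulo a prime power, with rounding only between blocks of steps.

**Corollary 2 (Bit cost).** *Let $A$ be admissible, with $\|A\|_\infty\le1$ and entries from a fixed finite set of rationals. Let $x\in[-1,1]^N$ have $k$-bit fixed-point entries, where $k\le\min(n,T)$. A Boolean circuit of size $\tilde O(NTk^{1-c})$, depending on the positions of the zero pivots, computes $A^Tx$ with entrywise error at most $\lceil T/k\rceil2^{-k}$.*

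*Proof.* Advance in blocks of at most $k$ steps. After denominators are cleared, the exact result of a block consists of $O(k)$-bit integers.

The program of Theorem 2 over $\mathbb Q$ uses fixed bilinear algorithms and divides only by pivots and powers of fixed integers. Choose a fixed prime for which all these divisors and all denominators are units. Run the program modulo a sufficiently large power of that prime, with $O(k)$ bits, and recover the exact result. A block costs $O(Nk^{1-c})$ operations of $\tilde O(k)$ gates each.

Round toward zero to $k$ bits after each block. Since $\|A\|_\infty\le1$, the rounding errors at most add. $\square$

Ordinary time stepping at this precision uses order $NTk$ bit operations.

## 6 Related Work

Hong and Kung [13] introduced the partitioning argument used in Lemma 4 and proved bounds for grid CDAGs. Irony et al. [15] carried this style of argument to distributed matrix multiplication. Elango et al. [10] and Scquizzato and Silvestri [21] give parallel bounds for the standard stencil CDAG. Theorem 1 does not assume that any intermediate vector $A^tx$ is computed.

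Bender et al. [5] prove I/O bounds in a semiring model for a single sparse matrix-vector product. The exchange of derivations in Lemma 1, and the passage to $(\min,+)$, follow the approach of Jerrum and Snir [16] to semiring operation counts. The additional ingredient here is the two-vertex estimate of Lemma 2. It recovers the exponent $1/d$ although the same commuting coefficients occur at every time step.

Leiserson et al. [17] showed that linearity allows algorithms to beat pebbling bounds for relaxation on graphs such as multigrids. The matrix powers kernel [8] and communication-avoiding Krylov methods [12] reduce data movement, but still perform $\Omega(NT)$ operations. Ahmad et al. [1] obtain $o(NT)$ work for spatially uniform stencils. Gregory [11] extends that approach to a moving interval in one dimension. De Sa et al. [9] give near-linear Krylov algorithms for matrices of small bandwidth. Their cost is at least quadratic in the bandwidth per unknown, and the bandwidth of a grid is $n^{d-1}$.

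Several ingredients of Theorem 2 are classical:

- Solving each equation for an extreme neighbor is the marching method of Bank and Rose [3].
- The factor $z^{h(p)}$ is a retiming [18].
- The acyclic tiles are those of Irigoin and Triolet [14].
- The coloring in Lemma 7 is the probing technique of Curtis et al. [7].
- The recursive solve is the standard divide-and-conquer method for power series; see [23].

Our use of them is to make long time series available at each tile, while the short-lag feedback is confined to a sparse matrix on the ends of runs.

## 7 Conclusion

We have studied the data movement of variable-coefficient stencils without fixing a CDAG. For nearest-neighbor stencils and the range of $T$ in Theorem 1, the classical bounds hold for every semiring program, both within and between nodes. Over a field, admissible stencils in every fixed dimension can be advanced with polynomially fewer operations and I/Os, and the same is true of exact CG.

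We do not know whether the pivot condition can be removed in three or more dimensions, or whether a polynomial saving in $T$ is possible there at logarithmic precision. The best exponent over fields also remains open.
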